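# Distributed Mirror Descent with Annealed Damping: Convergence for Every Strongly Convex Generating Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a distributed mirror descent algorithm for nonsmooth convex optimization with coupled inequality and equality constraints. Its variables stay bounded and its trajectory converges for all lower semicontinuous, strongly convex generating functions, including the Shannon and von Neumann entropies. The decisions tend to the optimal solution that minimizes the generating function, and the multipliers tend to the Lagrange multiplier of least norm. The network may be directed, unbalanced and time-varying. We also find the leading terms of the last-iterate errors and extend the results to an explicit iteration. This corrects and strengthens the convergence theorem for mirror descent with Bregman damping, which we show to be false as stated.

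## I. Introduction

When agents in a network share limited resources, their private optimization problems are linked by coupled constraints. Projected primal-dual flows are a standard way to solve such problems by local communication [2], [3], but they can oscillate when the costs are not strictly convex. In Euclidean geometry, the remedies include phase-lead compensation [4] and adaptive exact penalties [5]. For centralized problems, recent inertial flows converge under smooth nonlinear inequality constraints [6], or select the minimum-norm solution under linear constraints [7]. For coupled constraints on time-varying digraphs, [8] assumes strongly convex costs and doubly stochastic weights.

Mirror descent (MD) [9] replaces the projection by a map adapted to the local set, such as the softmax on a simplex. Primal-dual mirror flows have fast rates in function values under affine constraints [10], [11], and [12] proves trajectory convergence for smooth, strictly convex costs. For merely convex costs, trajectory convergence is delicate even without coupling. The results of [13], [14] need regularity of the generating function at the boundary, or definability, and convergence can fail for general Legendre functions [15].

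The closest work is that of Chen, Li, Xu and Hong [1], who introduced MD with Bregman damping (MDBD). Their Theorem 1 assumes differentiable generating functions, Slater's condition and a fixed undirected graph. It asserts that all variables are bounded and that the decisions converge to an optimal solution. Section V shows that the second assertion fails on a linear problem. It also shows that, for the entropy used in their experiments, the two assertions are incompatible when the solutions lie on the boundary of the simplex.

We therefore change the algorithm and prove both assertions under weaker hypotheses. Our contributions are as follows.

1. Boundedness and convergence hold without differentiability, or even continuity, of the generating functions. The graph may be directed, unbalanced and switching, and both the primal and the dual limit are identified (Theorem 1).
2. The last-iterate cost error and constraint violation have explicit leading terms. On a fixed graph, they can be made to decay exponentially while all states and velocities stay bounded. For compact semialgebraic problems and Hölder generating functions, so can the distance to the limit (Theorem 2).
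3. On bounded local sets, an explicit iteration has the same limits and leading terms (Theorem 3).

To our knowledge, no earlier distributed method is known to converge for this class of problems and generating functions, even on a fixed undirected graph.

The ingredients of the design are known. We use the discounting of [16], a vanishing regularization as in [17], the double averaging of [18], [19] (used over digraphs in [20]), a growing quadratic penalty as in [21], and push-sum [22], [23]. Our contribution is their combination and its analysis.

Section II collects preliminaries, and Section III states the problem and the algorithm. Section IV contains the results and proofs, Section V gives two examples, and Section VI concludes.

## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm and $\mathrm{col}$ for stacking. Bold letters stack the agents' variables. Let $K=\mathbb R^p_+\times\mathbb R^q$, and let $[\cdot]_K$ be the projection onto $K$. Then
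$$u^{\rm T}\zeta\le u^{\rm T}[\zeta]_K\quad(u\in K),\qquad [\zeta]_K^{\rm T}\zeta=\|[\zeta]_K\|^2.\tag{1}$$

A digraph $\mathcal G(t)$ on $\{1,\dots,N\}$ has piecewise constant weights $a_{ij}(t)\in\{0\}\cup[\underline a,\bar a]$, with $\underline a>0$ and $a_{ii}=0$. Agent $i$ receives from $j$ when $a_{ij}>0$. Put $\mathcal A=[a_{ij}]$ and $(L\zeta)_i=\sum_j(a_{ji}\zeta_i-a_{ij}\zeta_j)$, so that $1_N^{\rm T}L=0$. The digraph is *jointly strongly connected* if there are $T,\delta>0$ such that, for every $t$, the edges with $\int_t^{t+T}a_{ij}\ge\delta$ form a strongly connected graph.

The next lemma is the standard push-sum estimate (cf. [23]).

**Lemma 1.** Let $\mathcal G$ be jointly strongly connected, and let $\Psi(t,t')$ be the transition matrix of $\dot\zeta=-L(t)\zeta$. Then the entries of $\Psi(t,0)1_N$ have a positive lower bound. Moreover, there are $C,c>0$ such that $\|\Psi(t,t')\zeta\|\le Ce^{-c(t-t')}\|\zeta\|$ whenever $t\ge t'$ and $1_N^{\rm T}\zeta=0$.

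**Proof.** The matrix $\Psi$ is column stochastic. Since $-L+N\bar aI\ge\mathcal A\ge0$ entrywise,
$$\Psi(t,t')\ge e^{-N\bar a(t-t')}\Big(I+\int_{t'}^t\mathcal A\Big).$$
Over a window of length $T$, the diagonal entries and the entries on a strongly connected graph are therefore uniformly positive. Multiplying $N$ such matrices shows that all entries of $\Psi(t+NT,t)$ exceed some $\eta>0$. Together with the diagonal bound for $t\le NT$, this gives the first claim. Such a matrix contracts the $\ell_1$ norm of zero-sum vectors by the factor $1-N\eta$, which gives the second. $\square$

### B. Convex analysis

Let $\Omega$ be nonempty, closed and convex. A function $\phi:\Omega\to\mathbb R$ is $\sigma$-strongly convex if $\phi-\frac\sigma2\|\cdot\|^2$ is convex, where $\sigma>0$. Its conjugate and mirror map are
$$\phi^*(s)=\sup_{v\in\Omega}\{s^{\rm T}v-\phi(v)\},\qquad \Pi^\phi_\Omega(s)=\operatorname*{argmax}_{v\in\Omega}\{s^{\rm T}v-\phi(v)\}.$$
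The following facts are standard [24].

**Lemma 2.** If $\phi$ is lower semicontinuous and $\sigma$-strongly convex, then it is bounded below, $\phi^*$ is finite and differentiable, and $\nabla\phi^*=\Pi_\Omega^\phi$ is $1/\sigma$-Lipschitz. For $v\in\Omega$,
$$\phi(v)+\phi^*(s)-s^{\rm T}v\ge\tfrac\sigma2\|v-\Pi_\Omega^\phi(s)\|^2.$$

We also use a chain rule. Let $f$ be convex on an open set containing an absolutely continuous curve $x(t)$. Then $f\circ x$ is locally absolutely continuous and, for almost every $t$,
$$\tfrac{d}{dt}f(x(t))=\xi^{\rm T}\dot x(t)\quad\text{for all }\xi\in\partial f(x(t)).\tag{2}$$
Indeed, $t'\mapsto f(x(t'))-\xi^{\rm T}x(t')$ has a minimum at $t'=t$.

### C. Differential inclusion

A solution of $\dot\zeta\in\mathcal F(t,\zeta)$ is a locally absolutely continuous function that satisfies the inclusion almost everywhere.

**Lemma 3** ([25])**.** Suppose that $\mathcal F$ is locally bounded, has nonempty compact convex values, and is measurable in $t$ and upper semicontinuous in $\zeta$ on an open set. Then a solution exists from every initial point. A maximal solution that stays in a compact subset of this open set is defined for all $t\ge0$.

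## III. Formulation and algorithm

We study the problem of [1]:
$$\min_{\boldsymbol x\in\boldsymbol\Omega}\ f(\boldsymbol x)=\sum_{i=1}^Nf_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^Ng_i(x_i)\le0_p,\quad\sum_{i=1}^N(A_ix_i-b_i)=0_q,\tag{3}$$
where $\boldsymbol\Omega=\prod_i\Omega_i$ and $\Omega_i\subseteq\mathbb R^n$. Agent $i$ knows only its own data and chooses its own generating function $\phi_i:\Omega_i\to\mathbb R$. Define
$$h_i(x_i)=\mathrm{col}\{g_i(x_i),A_ix_i-b_i\},\qquad h(\boldsymbol x)=\sum_ih_i(x_i),$$
$$\Phi(\boldsymbol x)=\sum_i\phi_i(x_i),\qquad \mathcal L(\boldsymbol x,u)=f(\boldsymbol x)+u^{\rm T}h(\boldsymbol x).$$
The constraint violation is $[h(\boldsymbol x)]_K$. Let $f^\star$ be the optimal value and $X^\star$ the solution set. The set of Lagrange multipliers is
$$U^\star=\{u\in K:\ \mathcal L(\boldsymbol v,u)\ge f^\star\text{ for all }\boldsymbol v\in\boldsymbol\Omega\}.$$

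**Assumption 1.**

(i) Each $\Omega_i$ is closed and convex, and $f_i$ and the components of $g_i$ are convex on an open convex set containing $\Omega_i$. Each $\phi_i$ is lower semicontinuous and $\sigma$-strongly convex.

(ii) $X^\star$ and $U^\star$ are nonempty.

(iii) $\mathcal G$ is jointly strongly connected. In addition, either (a) $\mathcal G(t)$ is strongly connected for every $t$, or (b) each $g_i$ is Lipschitz on $\Omega_i$.

**Remark 1.** Assumption 1 covers the setting of [1], where solvability and locally bounded subdifferentials are used implicitly. Slater's condition gives $U^\star\ne\emptyset$ [26, Theorem 28.2], and a connected undirected graph satisfies (a). Condition (b) is automatic if $\Omega_i$ is bounded or $g_i$ is affine.

Under Assumption 1, the following points exist and are unique:
$$\boldsymbol x^\star=\operatorname*{argmin}_{\boldsymbol x\in X^\star}\Phi(\boldsymbol x),\qquad u^\star=\operatorname*{argmin}_{u\in U^\star}\|u\|.$$

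The agents share a positive, continuously differentiable *temperature* $\theta(t)$ such that
$$\theta(0)=1,\quad\theta\to0,\quad0\le\alpha:=-\frac{\dot\theta}{\theta}\le\frac1{1+t},\quad\varepsilon:=\frac1{(1+t)\theta^2}\to0.\tag{4}$$
Examples are $\theta=(1+t)^{-\beta}$ with $0<\beta<\frac12$, and $\theta^2=(1+\log(1+t))/(1+t)$. No constant of the problem or the network enters this choice.

**Algorithm 1 (MD with annealed damping, agent $i$).**

*Initialization:* $x_i(0)\in\Omega_i$, $y_i(0)\in\mathbb R^n$, $w_i(0)=0_{p+q}$, $\pi_i(0)=1$.

*Flow:*
$$
\begin{aligned}
\dot x_i&=2\alpha(z_i-x_i),\\
\dot y_i&\in-2\alpha\big(\partial f_i(x_i)+\partial g_i(x_i)^{\rm T}\lambda_i+A_i^{\rm T}\mu_i+y_i+n_i\big),\\
\dot w_i&=\textstyle\sum_j(a_{ij}e_j-a_{ji}e_i),\\
\dot\pi_i&=\textstyle\sum_j(a_{ij}\pi_j-a_{ji}\pi_i),
\end{aligned}
$$
where
$$z_i=\Pi_{\Omega_i}^{\phi_i}(y_i/\theta),\qquad e_i=h_i(x_i)+w_i,\qquad u_i=\mathrm{col}\{\lambda_i,\mu_i\}=\frac{[e_i]_K}{\theta\pi_i}.$$
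By default $n_i=0$. If $\phi_i$ is continuously differentiable, the agent may instead use the Bregman damping of [1], namely $n_i=y_i/\theta-\nabla\phi_i(z_i)$. In both cases $n_i$ lies in the normal cone to $\Omega_i$ at $z_i$.

Agent $i$ transmits only $(e_i,\pi_i)$. As usual for push-sum, it must know its out-degree $\sum_ja_{ji}$. Local solutions exist by Lemma 3. Along any solution, Lemma 1 and $1_N^{\rm T}L=0$ give a constant $\underline\pi>0$ with
$$\sum_ie_i=h(\boldsymbol x),\qquad\sum_i\pi_i=N,\qquad\pi_i\ge\underline\pi.\tag{5}$$
Moreover,
$$\boldsymbol x(t)=\theta(t)^2\Big(\boldsymbol x(0)+\int_0^t2\alpha\theta^{-2}\boldsymbol z\Big)\tag{6}$$
is a weighted mean of $\boldsymbol x(0)$ and past values of $\boldsymbol z$, so it lies in $\boldsymbol\Omega$.

Let $\xi_i\in\partial f_i(x_i)+\partial g_i(x_i)^{\rm T}\lambda_i+A_i^{\rm T}\mu_i$ be the element selected by the solution, and put $\boldsymbol s=\boldsymbol y/\theta$. Then
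$$\dot{\boldsymbol s}=-\frac{2\alpha}\theta(\boldsymbol\xi+\boldsymbol n)-\alpha\boldsymbol s,\qquad\boldsymbol z=\nabla\Phi^*(\boldsymbol s).\tag{7}$$

**Remark 2.** The discount $-\alpha\boldsymbol s$ in (7) needs no gradient of $\Phi$. Its weight relative to $\boldsymbol\xi$ is $\theta/2$. In [16] this weight is fixed, which perturbs the limit. Here it vanishes, and its lasting effect is to select one point of $X^\star$.

## IV. Main results

Fix a maximal solution of Algorithm 1. The constants $C$ and $C_{\boldsymbol v}$ below may depend on the data and on the solution, and $C_{\boldsymbol v}$ also on a point $\boldsymbol v\in\boldsymbol\Omega$. They never depend on time. Define
$$R(t)=1+\max_{[0,t]}\big(\|\boldsymbol x-\boldsymbol x^\star\|+\|\boldsymbol z-\boldsymbol x^\star\|+\|\boldsymbol u\|\big),$$
$$\bar u=\frac{[h(\boldsymbol x)]_K}{N\theta},\qquad d_i=e_i-\frac{\pi_i}{N}h(\boldsymbol x).$$
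We first compare the local multipliers with $\bar u$.

**Lemma 4.** Let Assumption 1 hold. If each $g_i$ is Lipschitz on a set containing the trajectory of $x_i$, then
$$\|\boldsymbol d\|\le\frac{CR}{1+t},\qquad\|u_i-\bar u\|\le C\varepsilon\theta R.$$

**Proof.** We have $\dot{\boldsymbol d}=-(L\otimes I)\boldsymbol d+\boldsymbol r$, where $r_i=\frac d{dt}h_i(x_i)-\frac{\pi_i}N\frac d{dt}h(\boldsymbol x)$. By (5), $\sum_id_i=\sum_ir_i=0$. Also $\|\boldsymbol r\|\le C\|\dot{\boldsymbol x}\|\le CR/(1+t)$. Lemma 1 gives
$$\|\boldsymbol d(t)\|\le Ce^{-ct}+CR(t)\int_0^t\frac{e^{-c(t-t')}}{1+t'}\,dt'\le\frac{CR(t)}{1+t},$$
where we used $(1+t)/(1+t')\le1+t-t'$. The projection onto $K$ is positively homogeneous and nonexpansive, so $\|u_i-\bar u\|\le\|d_i\|/(\theta\underline\pi)$. This gives the second bound. $\square$

For $\boldsymbol v\in\boldsymbol\Omega$, define
$$S=\frac12\sum_i\pi_i\|u_i\|^2,\qquad H_{\boldsymbol v}=\Phi(\boldsymbol v)+\Phi^*(\boldsymbol s)-\boldsymbol s^{\rm T}\boldsymbol v,\qquad E_{\boldsymbol v}=\frac{f(\boldsymbol x)-f^\star}\theta+S+H_{\boldsymbol v}.$$
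The next inequality is the basis of the analysis. The point $\boldsymbol v$ need not satisfy the coupled constraints.

**Lemma 5.** Under Assumption 1, for every $\boldsymbol v\in\boldsymbol\Omega$ and almost every $t$,
$$\dot E_{\boldsymbol v}\le\alpha\Big(-E_{\boldsymbol v}-S-\Phi(\boldsymbol z)+\Phi(\boldsymbol v)+\frac2\theta\big(\mathcal L(\boldsymbol v,\underline u)-f^\star\big)+C_{\boldsymbol v}\varepsilon R^2\Big),\tag{8}$$
where $\underline u\in K$ is the componentwise minimum of $u_1,\dots,u_N$.

**Proof.** Write $S=\sum_i\|[e_i]_K\|^2/(2\theta^2\pi_i)$. Its partial derivatives in $e_i$ and $\pi_i$ are $u_i/\theta$ and $-\|u_i\|^2/2$. The communication terms therefore contribute
$$\sum_{i,j}a_{ij}\Big(\frac{(u_i-u_j)^{\rm T}e_j}{\theta}-\frac{\pi_j}2\big(\|u_i\|^2-\|u_j\|^2\big)\Big)$$
to $\dot S$. By (1), $u_i^{\rm T}e_j\le\theta\pi_ju_i^{\rm T}u_j$, with equality when $i=j$. Hence this contribution is at most $-Q$, where
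$$Q=\frac12\sum_{i,j}a_{ij}\pi_j\|u_i-u_j\|^2.$$
Applying (2) to $f_i$ and to the components of $g_i$, we obtain
$$\frac d{dt}\Big(\frac{f(\boldsymbol x)-f^\star}\theta+S\Big)\le\alpha\frac{f(\boldsymbol x)-f^\star}\theta+2\alpha S+\frac{\boldsymbol\xi^{\rm T}\dot{\boldsymbol x}}\theta-Q.\tag{9}$$

Next, $\dot H_{\boldsymbol v}=\dot{\boldsymbol s}^{\rm T}(\boldsymbol z-\boldsymbol v)$. We have $\boldsymbol n^{\rm T}(\boldsymbol z-\boldsymbol v)\ge0$, $2\alpha(\boldsymbol z-\boldsymbol v)=\dot{\boldsymbol x}+2\alpha(\boldsymbol x-\boldsymbol v)$, and
$$\boldsymbol s^{\rm T}(\boldsymbol z-\boldsymbol v)=H_{\boldsymbol v}+\Phi(\boldsymbol z)-\Phi(\boldsymbol v).\tag{10}$$
Thus (7) gives
$$\dot H_{\boldsymbol v}\le-\frac{\boldsymbol\xi^{\rm T}\dot{\boldsymbol x}}\theta-\frac{2\alpha}\theta\boldsymbol\xi^{\rm T}(\boldsymbol x-\boldsymbol v)-\alpha\big(H_{\boldsymbol v}+\Phi(\boldsymbol z)-\Phi(\boldsymbol v)\big).\tag{11}$$

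By convexity and $\lambda_i\ge0$,
$$\boldsymbol\xi^{\rm T}(\boldsymbol x-\boldsymbol v)\ge f(\boldsymbol x)-f(\boldsymbol v)+\sum_iu_i^{\rm T}\big(h_i(x_i)-h_i(v_i)\big).$$
Split $u_i=\underline u+(u_i-\underline u)$ and put $\Delta=\sum_i\|u_i-\underline u\|$. The vector $u_i-\underline u$ is nonnegative, and each component of $h_i$ has an affine minorant that is exact at $v_i$. Therefore
$$\sum_i(u_i-\underline u)^{\rm T}\big(h_i(x_i)-h_i(v_i)\big)\ge-C_{\boldsymbol v}\Delta R.$$
In every coordinate where $\underline u$ is nonzero, $e_i$ agrees with $\theta\pi_iu_i$ for all $i$. By (5) and $\theta\le1$,
$$\underline u^{\rm T}h(\boldsymbol x)=\theta\sum_i\pi_i\underline u^{\rm T}u_i\ge2\theta S-C\Delta R.$$
Consequently,
$$\boldsymbol\xi^{\rm T}(\boldsymbol x-\boldsymbol v)\ge f(\boldsymbol x)-\mathcal L(\boldsymbol v,\underline u)+2\theta S-C_{\boldsymbol v}\Delta R.\tag{12}$$

Adding (9) and (11) and using (12) gives (8), with $C_{\boldsymbol v}\alpha\Delta R/\theta-Q$ in place of $C_{\boldsymbol v}\alpha\varepsilon R^2$. It remains to bound this term.

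In case (a), any two agents are joined by a path of current edges, so $Q\ge c\Delta^2$ for some $c>0$. Maximizing over $\Delta$ bounds the term by $C_{\boldsymbol v}\alpha^2R^2/\theta^2\le C_{\boldsymbol v}\alpha\varepsilon R^2$.

In case (b), Lemma 4 gives $\Delta\le C\varepsilon\theta R$. Since $Q\ge0$, the same bound follows. $\square$

We can now prove the main result.

**Theorem 1.** Under Assumption 1, every maximal solution of Algorithm 1 is defined on $[0,\infty)$ and has the following properties.

(i) The variables $\boldsymbol x,\boldsymbol y,\boldsymbol w,\boldsymbol\pi,\boldsymbol z,\boldsymbol e,\boldsymbol u$ are bounded. If agent $i$ uses Bregman damping, then $y_i/\theta$ is bounded too.

(ii) $\boldsymbol x(t)\to\boldsymbol x^\star$, $\boldsymbol z(t)\to\boldsymbol x^\star$, and $u_i(t)\to u^\star$ for every $i$.

**Proof.** (i) Let $V=E_{\boldsymbol x^\star}+\frac N2\|u^\star\|^2$. Since $u^\star\in U^\star$, (1) and (5) give
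$$f(\boldsymbol x)-f^\star\ge-u^{\star\rm T}h(\boldsymbol x)\ge-\theta\sum_i\pi_iu^{\star\rm T}u_i.\tag{13}$$
With Lemma 2, this yields
$$V\ge\frac12\sum_i\pi_i\|u_i-u^\star\|^2+H_{\boldsymbol x^\star},\qquad H_{\boldsymbol x^\star}\ge\frac\sigma2\|\boldsymbol z-\boldsymbol x^\star\|^2.\tag{14}$$
Put $M(t)=1+\max_{[0,t]}V$. By (6) and (14), $R^2\le CM$. Since $\mathcal L(\boldsymbol x^\star,\underline u)\le f^\star$ and $\Phi$ is bounded below, (8) gives a constant $C_1$ with
$$\dot V\le\alpha(-V+C_1+C_1\varepsilon M).$$
By Gronwall's inequality, $M$ is bounded on bounded time intervals. Choose $t_1$ such that $C_1\varepsilon\le\frac12$ on $[t_1,\infty)$. For $t\ge t_1$, comparison gives $V(t)\le\max\{V(t_1),C_1+M(t)/2\}$, and hence $M(t)\le\max\{M(t_1),2+2C_1\}$.

Thus $V$, $\boldsymbol x$, $\boldsymbol z$ and $\boldsymbol u$ are bounded, and so is $\boldsymbol\xi$. Lemma 4 now applies in both cases of Assumption 1(iii). It bounds $\boldsymbol d$, and therefore $\boldsymbol e$ and $\boldsymbol w$.

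If $n_i=0$, then $y_i(t)$ is a weighted mean of $y_i(0)$ and past values of $-\xi_i$, so it is bounded. With Bregman damping,
$$\dot s_i=-\frac{2\alpha}\theta\big(s_i+\xi_i-\nabla\phi_i(z_i)\big)-\alpha s_i.$$
Hence $\|s_i\|\le\max\{\|s_i(0)\|,\sup\|\xi_i-\nabla\phi_i(z_i)\|\}$, and $y_i=\theta s_i$ is bounded. By (5) and Lemma 3, the solution is global.

(ii) We proceed in four steps.

*Step 1: consequences of boundedness.* By Lemma 4, $\bar u$ is bounded and $u_i-\bar u=O(\varepsilon\theta)$. From (13) and $f(\boldsymbol x)-f^\star\le\theta V$,
$$|f(\boldsymbol x)-f^\star|+\|[h(\boldsymbol x)]_K\|\le C\theta.\tag{15}$$
In particular, $\operatorname{dist}(\boldsymbol x,X^\star)\to0$. Also, (8) becomes
$$\dot E_{\boldsymbol v}\le\alpha\Big(-E_{\boldsymbol v}-\frac N2\|\bar u\|^2-\Phi(\boldsymbol z)+\Phi(\boldsymbol v)+\frac2\theta\big(\mathcal L(\boldsymbol v,\bar u)-f^\star\big)+C_{\boldsymbol v}\varepsilon\Big).\tag{16}$$

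For a continuous function $r$, define
$$\langle r\rangle(t)=\theta(t)\Big(r(0)+\int_0^t\frac\alpha\theta\,r\Big).$$
This is a weighted mean, and it solves $\frac d{dt}\langle r\rangle=\alpha(r-\langle r\rangle)$. If $r\to0$, then $\langle r\rangle\to0$. Moreover,
$$\dot Z\le\alpha(r-Z)\quad\Longrightarrow\quad Z\le\langle r\rangle+\theta\big(Z(0)-r(0)\big).\tag{17}$$
Note that $\Phi(\boldsymbol z)=\boldsymbol s^{\rm T}\boldsymbol z-\Phi^*(\boldsymbol s)$ is continuous in time, even if $\Phi$ is discontinuous.

*Step 2: the mean of $\boldsymbol z$ approaches $X^\star$.* The function $\boldsymbol m=2\langle\boldsymbol z\rangle-\boldsymbol x$ satisfies $\dot{\boldsymbol m}=\alpha(\boldsymbol x-\boldsymbol m)$. Hence
$$\langle\boldsymbol z\rangle=\tfrac12\big(\boldsymbol x+\langle\boldsymbol x\rangle\big)+O(\theta).\tag{18}$$
The distance to $X^\star$ is convex, so $\operatorname{dist}(\langle\boldsymbol z\rangle,X^\star)\to0$. Since $\langle\boldsymbol z\rangle$ is bounded and $\Phi$ is lower semicontinuous,
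$$\liminf_{t\to\infty}\Phi(\langle\boldsymbol z\rangle)\ge\Phi(\boldsymbol x^\star).\tag{19}$$

*Step 3: the mean of $\bar u$ approaches $U^\star$.* Fix $\boldsymbol v\in\boldsymbol\Omega$ and put $Z=\theta E_{\boldsymbol v}$. By (15), $Z\ge-C\theta$. Thus (16) gives
$$\dot Z\le\alpha\big(-2Z+2(\mathcal L(\boldsymbol v,\bar u)-f^\star)+C_{\boldsymbol v}\theta\big)\le\alpha\big(-Z+2(\mathcal L(\boldsymbol v,\bar u)-f^\star)+C_{\boldsymbol v}\theta\big).$$
Apply (17) and use $Z\ge-C\theta$ again. As $\mathcal L$ is affine in $u$,
$$f^\star-\mathcal L(\boldsymbol v,\langle\bar u\rangle)\le C_{\boldsymbol v}\big(\theta+\langle\theta\rangle\big)\to0.\tag{20}$$
Every cluster point of the bounded function $\langle\bar u\rangle$ therefore lies in $U^\star$. Hence
$$\liminf_{t\to\infty}\|\langle\bar u\rangle\|\ge\|u^\star\|.\tag{21}$$

*Step 4: convergence of the trajectory.* Take $\boldsymbol v=\boldsymbol x^\star$ in (16) and use $\mathcal L(\boldsymbol x^\star,\bar u)\le f^\star$. By (17) and Jensen's inequality,
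$$V\le\frac N2\big(\|u^\star\|^2-\|\langle\bar u\rangle\|^2\big)+\Phi(\boldsymbol x^\star)-\Phi(\langle\boldsymbol z\rangle)+C\big(\langle\varepsilon\rangle+\theta\big).\tag{22}$$
By (19) and (21), $\limsup V\le0$. Now (14) gives $V\to0$, $\boldsymbol z\to\boldsymbol x^\star$ and $u_i\to u^\star$. Finally, (6) gives $\boldsymbol x\to\boldsymbol x^\star$. $\square$

**Remark 3.** The usual convergence proof for MD picks a cluster point and argues that the Bregman divergence to it vanishes along a subsequence. That step needs regularity of $\Phi$ at the boundary [13]. In (22), the divergence is instead bounded through two time averages, for which lower semicontinuity suffices.

The next theorem gives rates for the current iterate. By comparison, [1, Theorem 2] bounds a Lagrangian gap at time averages by $O(1/t)$.

**Theorem 2.** Let Assumption 1 hold.

(i) As $t\to\infty$,
$$f(\boldsymbol x)-f^\star=-\big(N\|u^\star\|^2+o(1)\big)\theta,\qquad[h(\boldsymbol x)]_K=\big(Nu^\star+o(1)\big)\theta.$$

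(ii) Suppose that each $\Omega_i$ is compact, that $\Omega_i,f_i,g_i$ are semialgebraic, and that $\phi_i$ is Hölder continuous. Let $\theta=(1+t)^{-\beta}$ with $0<\beta<\frac12$. Then, for some $\gamma>0$,
$$\|\boldsymbol x-\boldsymbol x^\star\|+\max_i\|u_i-u^\star\|=O(\theta^\gamma).$$

(iii) Suppose that the graph is fixed. Take $\theta=(1+t)^{-1/3}$ and run the flow in the time $\tau=\frac13\log(1+t)$. Then $\theta=e^{-\tau}$, so the rates in (i) and (ii) are exponential in $\tau$. The states $\boldsymbol x,\boldsymbol y,\boldsymbol w,\boldsymbol\pi$ and their $\tau$-derivatives are bounded.

**Proof.** (i) The proof of Theorem 1 shows that $V\to0$, $H_{\boldsymbol x^\star}\to0$ and $S\to\frac N2\|u^\star\|^2$. The first formula follows from the definition of $V$. The second restates $\bar u\to u^\star$.

(ii) We use the Łojasiewicz inequality [27, Corollary 2.6.7]. If $F,G$ are continuous semialgebraic functions on a compact semialgebraic set and $F^{-1}(0)\subseteq G^{-1}(0)$, then $|G|\le C|F|^\gamma$ for some $C,\gamma>0$.

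Below, $\gamma\in(0,1)$ may decrease from line to line. We have $\langle\theta^\gamma\rangle=O(\theta^\gamma)$ and $\varepsilon=\theta^{1/\beta-2}$.

First apply the inequality on $\boldsymbol\Omega$, with $F=|f-f^\star|+\|[h]_K\|$ and $G=\operatorname{dist}(\cdot,X^\star)$. By (15) and (18), $\operatorname{dist}(\langle\boldsymbol z\rangle,X^\star)=O(\theta^\gamma)$. Hölder continuity then gives $\Phi(\boldsymbol x^\star)-\Phi(\langle\boldsymbol z\rangle)\le C\theta^\gamma$.

Next apply it on the intersection of $K$ with a closed ball containing $\langle\bar u\rangle$, with $F=f^\star-\min_{\boldsymbol v}\mathcal L(\boldsymbol v,\cdot)\ge0$ and $G=\operatorname{dist}(\cdot,U^\star)$. The constant in (20) is uniform in $\boldsymbol v$, because $\boldsymbol v$, $\Phi(\boldsymbol v)$, $h(\boldsymbol v)$ and the subgradients of $h_i$ are bounded on $\boldsymbol\Omega$. Hence $\operatorname{dist}(\langle\bar u\rangle,U^\star)=O(\theta^\gamma)$, and so $\|u^\star\|^2-\|\langle\bar u\rangle\|^2\le C\theta^\gamma$.

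Now (22) gives $V=O(\theta^\gamma)$, and the claim follows from (14) and (6).

(iii) Since $\alpha\,dt/d\tau=1$, the derivatives $d\boldsymbol x/d\tau=2(\boldsymbol z-\boldsymbol x)$ and $d\boldsymbol y/d\tau=-2(\boldsymbol\xi+\boldsymbol y+\boldsymbol n)$ are bounded by Theorem 1. The other two are
$$\frac{d\boldsymbol\pi}{d\tau}=-3(1+t)L\boldsymbol\pi,\qquad\frac{d\boldsymbol w}{d\tau}=-3(1+t)\Big((L\otimes I)\boldsymbol d+L\boldsymbol\pi\otimes\frac{h(\boldsymbol x)}N\Big).$$
By Lemma 1, $L\boldsymbol\pi=e^{-tL}L1_N=O(e^{-ct})$. By Lemma 4, $\boldsymbol d=O(1/(1+t))$. Both derivatives are therefore bounded. $\square$

**Remark 4.** Unlike MDBD, Algorithm 1 needs a common clock and has time-varying gains. In the clock $t$, condition (4) allows rates close to $t^{-1/2}$ but excludes that rate itself. Part (iii) describes the same curve on a faster clock, with a growing communication gain. Its content is that no state has to move faster than a fixed speed.

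We finally show that the limits and leading terms survive explicit discretization. Let $B^k$ be column stochastic matrices with positive diagonals and with positive entries uniformly bounded away from zero. Assume that, for some $T$, the union of the graphs of any $T$ consecutive matrices is strongly connected. Put
$$\theta_k=\theta(k),\qquad\rho_k=\theta_{k+1}/\theta_k,\qquad\kappa_k=1-\rho_k^2.$$
Starting from $x_i^0\in\Omega_i$, $y_i^0\in\mathbb R^n$, $e_i^0=h_i(x_i^0)$ and $\pi_i^0=1$, iterate
$$
\begin{aligned}
z_i^k&=\Pi_{\Omega_i}^{\phi_i}(y_i^k/\theta_k),&x_i^{k+1}&=\rho_k^2x_i^k+\kappa_kz_i^k,\\
e_i^{k+1}&=\textstyle\sum_jB_{ij}^ke_j^k+h_i(x_i^{k+1})-h_i(x_i^k),&\pi_i^{k+1}&=\textstyle\sum_jB_{ij}^k\pi_j^k,\\
u_i^{k+1}&=[e_i^{k+1}]_K/(\theta_{k+1}\pi_i^{k+1}),&y_i^{k+1}&=\rho_k^2y_i^k-\kappa_k\xi_i^{k+1}.
\end{aligned}\tag{23}
$$
Here $\xi_i^{k+1}$ is any subgradient of $f_i+(u_i^{k+1})^{\rm T}h_i$ at $x_i^{k+1}$. Each step uses one mirror map, one subgradient and one round of communication. The order of the updates follows [18].

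**Theorem 3.** Let Assumption 1(i)–(ii) hold with bounded sets $\Omega_i$, and let $B^k$ be as above. Then all sequences in (23) are bounded, $\boldsymbol x^k\to\boldsymbol x^\star$, and $u_i^k\to u^\star$. The formulas of Theorem 2(i) hold with $\boldsymbol x^k$ and $\theta_k$. In particular, the choice $\theta_k^2=(1+\log(1+k))/(1+k)$ gives last-iterate cost error and violation $O(\sqrt{\log k/k})$.

**Proof.** Put $\alpha_k=1-\rho_k$ and $\varepsilon_k=\varepsilon(k+1)$. By (4), $\alpha_k\le1/(k+2)$, and $\kappa_k=\alpha_k(1+\rho_k)$. Define $\bar u^k,\boldsymbol d^k,\boldsymbol s^k,H^k_{\boldsymbol v},E^k_{\boldsymbol v},V^k$ as before, but with $S^k=\frac N2\|\bar u^k\|^2$. As in (14),
$$V^k\ge\tfrac N2\|\bar u^k-u^\star\|^2+H^k_{\boldsymbol x^\star}.$$

Products of $NT$ consecutive matrices $B^k$ have uniformly positive entries, so the conclusions of Lemma 1 hold for these products. The vector $\boldsymbol d^{k+1}-(B^k\otimes I)\boldsymbol d^k$ has zero sum over the agents. Its norm is $O(\kappa_k)$, because $\boldsymbol\Omega$ is bounded. As in Lemma 4,
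$$\|\boldsymbol d^k\|\le C/(k+1),\qquad\|u_i^{k+1}-\bar u^{k+1}\|\le C\varepsilon_k\theta_{k+1}.$$
With $M_k=1+\max_{j\le k}V^j$, it follows that $\|\boldsymbol\xi^{k+1}\|^2+\|\boldsymbol y^k\|^2\le CM_{k+1}$.

Write $\boldsymbol\xi=\boldsymbol\xi^{k+1}$ and $\bar u=\bar u^{k+1}$. We have $\boldsymbol s^{k+1}-\boldsymbol s^k=-\alpha_k\boldsymbol s^k-\kappa_k\boldsymbol\xi/\theta_{k+1}$, whose squared norm is at most $C\alpha_k\varepsilon_kM_{k+1}$. Since $\nabla\Phi^*$ is Lipschitz, (10) gives
$$H^{k+1}_{\boldsymbol v}\le\rho_kH^k_{\boldsymbol v}+\alpha_k\big(\Phi(\boldsymbol v)-\Phi(\boldsymbol z^k)\big)-\frac{\kappa_k}{\theta_{k+1}}\boldsymbol\xi^{\rm T}(\boldsymbol z^k-\boldsymbol v)+C\alpha_k\varepsilon_kM_{k+1}.$$
Use $\kappa_k(\boldsymbol z^k-\boldsymbol v)=\rho_k^2(\boldsymbol x^{k+1}-\boldsymbol x^k)+\kappa_k(\boldsymbol x^{k+1}-\boldsymbol v)$ and apply the subgradient inequality to both differences. Replacing each $u_i^{k+1}$ by $\bar u$ yields
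$$\kappa_k\boldsymbol\xi^{\rm T}(\boldsymbol z^k-\boldsymbol v)\ge\mathcal L(\boldsymbol x^{k+1},\bar u)-\rho_k^2\mathcal L(\boldsymbol x^k,\bar u)-\kappa_k\mathcal L(\boldsymbol v,\bar u)-C\alpha_k\varepsilon_k\theta_{k+1}.$$
By (1), $\bar u^{\rm T}h(\boldsymbol x^{k+1})=2\theta_{k+1}S^{k+1}$ and $\bar u^{\rm T}h(\boldsymbol x^k)\le\theta_k(S^k+S^{k+1})$. Combining these estimates,
$$E^{k+1}_{\boldsymbol v}\le\rho_kE^k_{\boldsymbol v}+\alpha_k\Big(-S^{k+1}-\Phi(\boldsymbol z^k)+\Phi(\boldsymbol v)+\frac{1+\rho_k}{\theta_{k+1}}\big(\mathcal L(\boldsymbol v,\bar u)-f^\star\big)+C\varepsilon_kM_{k+1}\Big).\tag{24}$$

For $\boldsymbol v=\boldsymbol x^\star$ and large $k$, this gives $V^{k+1}\le\max\{V^k,C+M_{k+1}/2\}$. So $M_k$ is bounded, all sequences are bounded, and (15) holds. Since $\alpha_k/\theta_{k+1}\le\varepsilon_k$, we may now replace $1+\rho_k$ by $2$ in (24).

For a sequence $r^k$, define its mean by $\hat r^0=r^0$ and $\hat r^{k+1}=\rho_k\hat r^k+\alpha_kr^k$. Means of null sequences tend to zero, because $\prod_{j<k}\rho_j=\theta_k\to0$. Let $\hat{\boldsymbol z}^k$ and $\hat u^k$ be the means of the sequences $\boldsymbol z^k$ and $\bar u^{k+1}$.

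The vector $\boldsymbol m^k=2\hat{\boldsymbol z}^k-\boldsymbol x^k$ satisfies
$$\boldsymbol m^{k+1}=\rho_k\boldsymbol m^k+\alpha_k\big(\boldsymbol x^k+\alpha_k(\boldsymbol z^k-\boldsymbol x^k)\big).$$
Hence $\operatorname{dist}(\hat{\boldsymbol z}^k,X^\star)\to0$, and (19) holds for $\hat{\boldsymbol z}^k$.

The number $Z^k=\theta_kE^k_{\boldsymbol v}$ is at least $-C\theta_k$, so $\rho_k^2Z^k\le\rho_kZ^k+C\alpha_k\theta_k$. By (24),
$$Z^{k+1}\le\rho_kZ^k+\alpha_k\big(2(\mathcal L(\boldsymbol v,\bar u^{k+1})-f^\star)+C_{\boldsymbol v}\theta_k\big).$$
Iterating gives $\liminf_k\mathcal L(\boldsymbol v,\hat u^k)\ge f^\star$ for every $\boldsymbol v$, so (21) holds for $\hat u^k$.

Finally, iterate (24) with $\boldsymbol v=\boldsymbol x^\star$ and apply Jensen's inequality:
$$V^k\le\tfrac N2\big(\|u^\star\|^2-\|\hat u^k\|^2\big)+\Phi(\boldsymbol x^\star)-\Phi(\hat{\boldsymbol z}^k)+o(1).$$
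Thus $V^k\to0$, so $H^k_{\boldsymbol x^\star}\to0$, $\boldsymbol z^k\to\boldsymbol x^\star$ and $\bar u^k\to u^\star$. Then $u_i^k\to u^\star$, and the weighted means $\boldsymbol x^k$ tend to $\boldsymbol x^\star$. The error formulas follow from the definitions of $V^k$ and $\bar u^k$. $\square$

## V. Examples

Both examples are solved in closed form, on any connected undirected graph.

**Example 1 (MDBD need not converge).** Take $n=p=q=1$ and
$$\Omega_i=\mathbb R,\quad\phi_i(x)=x^2/2,\quad f_i\equiv0,\quad g_i\equiv-1,\quad A_i=b_i=1.$$
Assumption 1 of [1] holds, with Slater point $x_i=1$. In the notation of [1], MDBD has $x_i=y_i$ and $\lambda_i=\max\{\gamma_i,0\}$, and it reads
$$\dot{\boldsymbol y}=-\boldsymbol\mu,\qquad\dot{\boldsymbol\mu}=\boldsymbol y-1_N-L\boldsymbol\nu,\qquad\dot{\boldsymbol\nu}=L\boldsymbol\mu,$$
$$\dot{\boldsymbol\gamma}=-1_N-L\boldsymbol\omega+\boldsymbol\lambda-\boldsymbol\gamma,\qquad\dot{\boldsymbol\omega}=L\boldsymbol\lambda.$$
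The right-hand side is Lipschitz. From the zero initial state prescribed in [1], the unique solution is
$$x_i=1-\cos t,\quad\mu_i=-\sin t,\quad\gamma_i=e^{-t}-1,\quad\lambda_i=\omega_i=\nu_i=0.$$
The equality residual is $-N\cos t$, so [1, Theorem 1(ii)] fails. Its proof treats the points of the limiting invariant set as saddle points, whereas here that set contains a periodic orbit. Algorithm 1 gives $x_i\to1$ by Theorem 1.

**Example 2 (entropy and boundary solutions).** Let $\Omega_i$ be the unit simplex in $\mathbb R^3$, and take
$$\phi_i(x_i)=\sum_lx_{i,l}\log x_{i,l},\qquad f_i(x_i)=x_{i,3},\qquad g_i\equiv-1.$$
Impose $\sum_ix_{i,1}=N/4$. Slater's condition holds, and every optimal solution has $x_{i,3}=0$.

The mirror map is the softmax. If $x_i=\Pi_{\Omega_i}^{\phi_i}(y_i)$ with $y_i$ bounded, then $x_{i,3}$ stays away from zero. No algorithm with this output equation, including MDBD, can therefore be both bounded and convergent to a solution.

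In Algorithm 1, the ratio $y_i/\theta$ diverges but the states are bounded. By symmetry and uniqueness of $\boldsymbol x^\star$, every $x_i$ tends to $(\frac14,\frac34,0)$, the optimal solution of maximum entropy. The entropy is Hölder continuous, so Theorem 2(ii) applies. It applies equally to linear problems over density matrices with the von Neumann entropy, provided that a multiplier exists.

## VI. Conclusions

Bregman damping alone does not make a primal-dual mirror flow converge on merely convex problems. With annealed damping, the variables stay bounded and the decisions and multipliers converge for every lower semicontinuous, strongly convex generating function, over directed and switching networks. On bounded local sets, the same holds for an explicit iteration. Our proofs do not cover the critical temperature $\theta=(1+t)^{-1/2}$, or non-Lipschitz constraints on networks that are only jointly connected.
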